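# Limits of Inverse Reinforcement Learning for Bayesian Stopping: Absolute Optimality Is Hard Even to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattanayak and Krishnamurthy identify optimal Bayesian stopping from choice frequencies and mean stopping times by a convex feasibility test that needs no knowledge of the observation likelihood. Their test certifies optimality relative to the observed strategies. This paper shows how far such a test can be pushed toward absolute optimality. For datasets of $N$ bits, it is NP-hard to distinguish data of an exactly optimal agent from data for which every explanation uses $2^{N^{1-\epsilon}}$ times more observations than necessary. A polynomial factor remains for uniform priors and perturbed data. Unconditionally, every convex test that accepts all optimal agents accepts arbitrarily wasteful ones, already with four states. For $M$ environments and smallest prior probability $\pi_{\min}$, we reconstruct a likelihood that is best possible within a factor $1+M/\pi_{\min}$, and prove that the exponent of this factor is optimal unless P = NP. The limits on identification also hold for inverse sequential hypothesis testing.

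## 1. Introduction

A Bayesian stopping agent pays for noisy observations of an unknown state until it is ready to act. Inverse reinforcement learning (IRL) asks whether such an agent behaves optimally and, if so, for which costs.

Pattanayak and Krishnamurthy (2023), henceforth PK, study an inverse learner that watches the agent in several environments without knowing its observation likelihood. When each observation has unit cost, the learner records the action frequencies in each state and the mean stopping time. PK give convex inequalities that hold exactly when no observed strategy improves on another in the latter's environment. They call this *relative* optimality, as opposed to *absolute* optimality among all strategies (PK, Table 1). They note that a known form of the continue cost imposes a further implicit constraint, and they leave its enforcement open (PK, Sec. 2.3, Remark 2).

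We address two questions:

1. Can further convex inequalities, or any efficient algorithm, certify that the agent is close to absolutely optimal?
2. How good an explanation of the data can be reconstructed efficiently?

### 1.1 Main results and context

We measure suboptimality by the *waste* of a dataset. This is the factor by which the agent could cut its mean stopping time in some environment without changing any choice probability, under the likelihood most favorable to the agent.

**1. Hardness of identification.** Theorem 1 shows that distinguishing exact optimality from exponential waste is NP-hard, even for data that pass PK's test.

**2. Failure of all convex tests.** Theorem 2 constructs two optimal agents with identical choice probabilities whose pooled data have arbitrarily large waste.

**3. Matching bounds for reconstruction.** Theorem 3 determines the exponent of the best factor achievable in polynomial time.

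**4. Inverse sequential hypothesis testing (SHT).** Theorem 4 extends the first two results to PK's misclassification costs.

All proofs are in the Appendix.

### 1.2 Identifiability. Why is relative optimality not enough?

Take two equally likely states. In environment 1 the agent is correct with probability $3/4$ after one observation. In environment 2 it is correct with probability $27/32$ after $T\ge3$ observations on average.

These data pass PK's test with any symmetric misclassification costs $L_1\le 32(T-1)/3\le L_2$. Yet a majority vote over three runs of the first strategy reproduces the second, whatever the likelihood. The waste is therefore at least $T/3$.

One additional linear inequality excludes this example. It is natural to hope that a suitable family of such inequalities closes the gap, at least approximately. Theorems 1 and 2 rule this out. Related works are discussed in Appendix A.

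## 2. Identifying absolutely optimal Bayesian stopping

### 2.1 Bayesian stopping agent and inverse learner

The state $x$ lies in a set $\mathcal X$ of size $X$. It has prior $\pi_0$, with smallest entry $\pi_{\min}>0$. Given $x$, observations are i.i.d. with law $B_x$ on an arbitrary observation space.

A strategy consists of a randomized stopping time $\tau\ge1$ and a stop action $a$ in a finite set $\mathcal A$. As in PK's Protocol 1, the first observation precedes the first decision. Strategies may use the whole history. By sufficiency, this gives the same laws of $(x,\tau,a)$ as randomized functions of belief and time (Bahadur, 1954). In environment $m\in\{1,\dots,M\}$, the expected cost is $\mathbb E\{\tau+s_m(x,a)\}$, where $s_m\ge0$.

- **(A1)** The inverse learner knows the dataset $\mathcal D=(\pi_0,\{p_m,C_m\}_{m=1}^M)$. Here $p_m(a|x)$ is the action selection policy and $C_m\ge1$ is the mean stopping time.
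- **(A2)** The likelihood $B$ is common to all environments. The inverse learner knows neither $B$ nor the stopping costs $s_m$.

PK's test (their Secs. 2.4(ix) and 3.3) asks for stopping costs such that, for all $a,b,m,l$,

$$\sum_x\pi_0(x)p_m(a|x)\big(s_m(x,a)-s_m(x,b)\big)\le0,\tag{NIAS}$$

$$\sum_{x,a}\pi_0(x)p_m(a|x)s_m(x,a)+C_m\le\sum_a\min_b\sum_x\pi_0(x)p_l(a|x)s_m(x,b)+C_l.\tag{NIAC*}$$

**Definition 1 (Absolute optimality).** $\mathcal D$ is *absolutely optimal* if there exist $B$ and $\{s_m\}$ such that each $(p_m,C_m)$ is induced by a strategy of minimum expected cost in environment $m$.

Such a dataset passes PK's test, because the agent could have used another environment's strategy and relabeled its actions.

**Definition 2 (Waste).** Let $K_B(p)$ be the infimum of $\mathbb E\tau$ over strategies that induce $p$ under $B$. Call $B$ *compatible* with $\mathcal D$ if $K_B(p_m)\le C_m$ for all $m$. Define

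$$\rho(\mathcal D,B)=\max_m\frac{C_m}{K_B(p_m)},\qquad \rho(\mathcal D)=\inf_{B\text{ compatible}}\rho(\mathcal D,B).$$

Any agent that generated $\mathcal D$ has a compatible likelihood. Strategies inducing the same $p_m$ have the same expected stopping cost, so absolute optimality implies $\rho(\mathcal D)=1$.

### 2.2 Limits of identification. Main results

Datasets given to algorithms have rational entries, and $N$ denotes their bit length.

**Theorem 1 (Hardness of identifying absolute optimality).** Assume (A1) and (A2), fix $\epsilon\in(0,1/2)$, and consider datasets with two stop actions.

1. *General prior.* It is NP-hard to distinguish absolutely optimal datasets from those with
$$\rho(\mathcal D)\ge\max\big\{2^{N^{1-\epsilon}},\,(M/\pi_{\min})^{1-\epsilon}\big\}.$$
2. *Uniform prior.* Suppose the prior is uniform and all numerators and denominators are polynomial in $X$. It is NP-hard to distinguish absolutely optimal datasets from those with $\rho(\mathcal D)\ge X^{1/2-\epsilon}$. For the wasteful datasets in the reduction, this bound survives any perturbation of the entries of $\{p_m,C_m\}$ by at most $X^{-20}$.
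3. *Relative optimality.* Every dataset produced by either reduction satisfies NIAS and NIAC\*.

**Theorem 2 (No convex test).** For every $n\ge1$ and $\Gamma>1$, there are $2^n$ absolutely optimal datasets with the following properties.

1. They have $4n$ states, $4n$ environments and two stop actions.
2. They have the same prior and the same action selection policies.
3. The midpoint of any two of them has waste at least $\Gamma$.

### 2.3 Discussion of Theorems 1 and 2

**(i) Size of the gap.** Every dataset has $\rho\le\max_m C_m\le2^N$. Unless P = NP, a polynomial-time test that accepts all optimal agents guarantees little more than this trivial bound.

**(ii) Convex tests.** Consider a test that accepts when some system is feasible, where the system is jointly convex in $(C_m)$ and its unknowns. PK's test has this form. If such a test accepts all optimal agents, it accepts the midpoints in Theorem 2. This holds for systems of any size, with any dependence on $\pi_0$ and $\{p_m\}$.

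**(iii) Integer variables.** Adding fewer than $X/4$ integer unknowns does not help. Two of the $2^n$ feasible solutions would have integer parts of equal parity, so their midpoint would be feasible. This parity argument is due to Lubin, Vielma and Zadik (2022).

**(iv) Source of the difficulty.** The optimal strategies in our constructions are explicit. The hardness comes from the unknown likelihood, rather than from solving the agent's dynamic program.

### 2.4 Outline of proof of Theorem 1

Consider two states of total probability $1/G$. Suppose the agent obtains, at constant average cost, a faint hint about which of the two is true. There are two possible explanations.

- The agent recognizes the rare pair quickly. It can then afford $G$ observations there, so the signal separating the two states may be very weak. Telling them apart reliably may be slow.
- The agent recognizes the rare pair slowly. It then cannot concentrate its effort on the pair, so the separating signal must be about $G$ times stronger. Telling the two states apart is about $G$ times faster.

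Either task can be slow, but no likelihood makes both slow. This exclusive choice serves as a Boolean variable. Environments that combine tasks on several pairs then express the constraints of 3SAT.

## 3. Reconstructing the observation likelihood. Matching bounds

Define a likelihood $B^*$ whose observations have $M$ conditionally independent coordinates. Coordinate $m$ is a draw from $p_m(\cdot|x)$ with probability $1/C_m$, and is blank otherwise. Thus $B^*$ is a product of finite rational tables that can be written down in polynomial time.

**Theorem 3 (Best achievable reconstruction).** Assume (A1) and (A2).

1. *Achievability.* $B^*$ is compatible with $\mathcal D$, and $\rho(\mathcal D,B^*)\le(1+M/\pi_{\min})\,\rho(\mathcal D)$.
2. *Converse.* Fix $\epsilon\in(0,1/2)$. Suppose a polynomial-time algorithm maps every absolutely optimal $\mathcal D$ to a compatible $B$, given as a product of finite rational tables, with $\rho(\mathcal D,B)\le(M/\pi_{\min})^{1-\epsilon}$. Then P = NP.

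Part 1 constructs a likelihood. It does not evaluate the waste of that likelihood.

## 4. Example. Inverse sequential hypothesis testing

In PK's multi-state SHT problem, $\mathcal A=\mathcal X$, $s_m(x,x)=0$, and $s_m(x,a)>0$ for $a\ne x$. This additional structure does not remove the obstacles.

**Theorem 4 (Limits of inverse SHT).** Require $\mathcal A=\mathcal X$ and SHT costs, both in Definition 1 and in PK's test. Then Theorem 1 holds, apart from its perturbation statement. Theorem 2 holds with four more states and one more environment.

## 5. Discussion and extensions

With a unit continue cost and an unknown likelihood, relative optimality is a convex property of the mean stopping times. Absolute optimality has no convex approximation, and it is NP-hard to approximate within the factors above. PK's restriction to relative optimality therefore cannot be removed by a better efficient algorithm, unless P = NP.

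### Extensions

Several questions remain open. For uniform priors there is a gap between the hardness factor $X^{1/2-\epsilon}$ and the achievable factor $1+MX$. We do not know whether a convex test can guarantee bounded waste for two states. Our optimal agents randomize at ties, and we have not treated agents with unique optimal strategies.

Finally, the reduction uses PK's dataset, in which stopping times are averaged over states. Mean stopping times conditioned on the state would reveal the satisfying assignment in our instances. It would be useful to know whether recording them makes approximate identification tractable in general.

## Appendix A. Context and perspective. Related works

*(a) Testing optimal stopping.* PK's inequalities adapt those of Caplin and Dean (2015), where the information cost is unrestricted; see also Krishnamurthy (2025). Dörpinghaus et al. (2018) test a black-box sequential detector using the joint statistics of hypothesis, decision and decision time. We know of no earlier inapproximability result for the dataset in (A1).

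*(b) Information costs induced by sampling.* Morris and Strack (2019) study the analogue of $K_B$ for Brownian observations. Li and Liu (2026, Sec. 6) characterize the costs that sequential sampling induces per copy of a target experiment, in the limit of large batches. Our results concern a single copy and the problem of recognizing its cost from finitely many values.

*(c) Complexity.* Waste is an efficiency index in the spirit of Afriat's. For consumer data, Smeulders et al. (2014) compute Afriat's index in polynomial time and prove polynomial inapproximability of two other indices. There, exact rationalizability remains easy to test. Here, exact rationalizability cannot be distinguished from gross inefficiency. Papadimitriou and Tsitsiklis (1987) and Liu (2026) prove hardness for the decision maker's own problem.

*(d) Tools.* We use Karp's (1972) encoding of satisfiability by literal occurrences and conflicts, the sequential test of Armitage (1950), and the power series method of Nacu and Peres (2005). We also use two published bounds.

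- **Wald (1947).** For a strategy with $\mathbb E_x\tau<\infty$, the KL divergence of the action's law under $x$ from its law under $y$ is at most $\mathbb E_x\tau\cdot\mathrm{KL}(B_x\|B_y)$.
- **Huber (2016, Theorem 1).** Given $c>1$, $\eta\in(0,1)$, and a coin with unknown heads probability $q\le(1-\eta)/c$, one can generate a Bernoulli$(cq)$ variable with at most $9.5c/\eta$ expected flips.

## Appendix B. Three lemmas for arbitrary likelihoods

Let the stop actions be $\pm1$. For $S\subseteq\mathcal X$, let $\chi_S$ equal $1$ on $S$ and $-1$ elsewhere. Two states are *opposite* if $\chi_S$ differs on them. The *task* $(S,\gamma)$ is the action selection policy with $\mathbb E_xa=\gamma\chi_S(x)$. We call $\gamma$ its *bias* and $\chi_S(x)$ the correct answer.

Put
$$h(x,y)=1-\int\sqrt{dB_x\,dB_y},\qquad \nu(x,y)=1/h(x,y)\in[1,\infty].$$
The Hellinger triangle inequality and the usual bound on total variation give

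$$\nu(x,z)\ge\tfrac14\min\{\nu(x,y),\nu(y,z)\},\qquad \|B_x^{\otimes T}-B_y^{\otimes T}\|_{\rm TV}^2\le\frac{2T}{\nu(x,y)}.\tag{1}$$

**Lemma 1.** If a strategy is correct with probability at least $0.749$ in each of two opposite states $x,y$, then $\nu(x,y)\le116\,\mathbb E_x\tau$.

*Proof.* Let $T=\lfloor8\mathbb E_x\tau\rfloor$, so that $\mathbb P_x(\tau>T)\le1/8$. The event $\{\tau\le T,\ a=\chi_S(x)\}$ has probability at least $0.624$ under $x$ and at most $0.251$ under $y$. Apply (1). ∎

**Lemma 2.** Let $\nu_S(x)$ be the maximum of $\nu(x,y)$ over $y$ opposite to $x$, or $1$ if there is no such $y$. There is an absolute constant $c_0$ such that, for $X\ge2$ and $0\le\gamma\le0.7$,
$$K_B(S,\gamma)\le c_0\log X\sum_x\pi_0(x)\nu_S(x).$$

*Proof.* We may assume $\emptyset\ne S\ne\mathcal X$ and $\nu_S<\infty$.

*Step 1. A test with small error.* Let $f_x^t$ be the likelihood of the first $t$ observations. Stop when some $x$ has $f_x^t>16Xf_y^t$ for all opposite $y$, and output $Z=\chi_S(x)$. The maximal inequality for likelihood ratios and a union bound show that the error probability $e$ is at most $1/16$ in every state.

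Markov's inequality applied to $\sqrt{f_y^t/f_x^t}$ gives
$$\mathbb P_x(\tau>t)\le4X^{3/2}\exp(-t/\nu_S(x)).$$
Hence $\mathbb E_x\tau=O(\nu_S(x)\log X)$.

*Step 2. Making the bias exact.* Two independent runs of this test disagree with probability $q=2e(1-e)\le1/8$. By Huber's theorem, $O(1)$ expected runs produce a Bernoulli$(4q)$ coin.

Draw $i\ge0$ with probability $\gamma\binom{2i}{i}8^{-i}$. These probabilities sum to $\gamma\sqrt2<1$. If an index is drawn, flip $i$ such coins, and output a fresh $Z$ if all are heads. In every other case, output a fair sign. The mean output is
$$\gamma\chi_S(x)(1-2e)\sum_{i\ge0}\binom{2i}{i}(q/2)^i=\gamma\chi_S(x)\frac{1-2e}{\sqrt{1-2q}}=\gamma\chi_S(x).$$
Since $\binom{2i}{i}8^{-i}\le2^{-i}$, the expected number of runs is $O(1)$. Wald's identity completes the proof. One extra observation ensures $\tau\ge1$. ∎

The next lemma is the key step. It says that extracting a weak signal takes time in all nearby states.

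**Lemma 3.** Let $T$ be an integer. Suppose a strategy has $\mathbb P_x(a=1)-\mathbb P_y(a=1)=\delta>0$ and $\mathbb E_x\tau,\mathbb E_y\tau\le T$. Then every state $z$ with $\nu(z,x),\nu(z,y)\ge2T^3$ satisfies
$$\mathbb E_z\tau\ge\delta^2\nu(x,y)/64.$$

*Proof.* Write $h=h(x,y)$, and include the strategy's random seed in the observation record. For a stopping time $\sigma$, let $A_t$ be the Hellinger affinity between the two laws of the record stopped at $\min(\sigma,t)$. Then $A_0=1$ and
$$A_t-A_{t+1}=h\int_{\{\sigma>t\}}\sqrt{f_x^tf_y^t}\le\frac h2\big(\mathbb P_x(\sigma>t)+\mathbb P_y(\sigma>t)\big).$$

Let $E$ be an event determined at time $\sigma$. Sum over $t$, apply data processing to $E\cap\{\sigma\le t\}$, and let $t\to\infty$. This gives $(\sqrt{\mathbb P_x(E)}-\sqrt{\mathbb P_y(E)})^2\le h(\mathbb E_x\sigma+\mathbb E_y\sigma)$. Therefore

$$|\mathbb P_x(E)-\mathbb P_y(E)|\le\sqrt{h(\mathbb E_x\sigma+\mathbb E_y\sigma)}\,\Big(\sqrt{\mathbb P_x(E)}+\sqrt{\mathbb P_y(E)}\Big).\tag{2}$$

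Put $t_z=\mathbb E_z\tau\ge1$. By (1), the laws of the first $T$ observations under $x$ and $y$ are within total variation $1/T$ of their law under $z$. So, under both $x$ and $y$,
$$\mathbb E\min(\tau,T)\le2t_z,\qquad\mathbb P(\tau>T)\le2t_z/T.$$
Apply (2) to $\{a=1,\tau\le T\}$ with $\sigma=\min(\tau,T)$, and to $\{a=1,\tau>T\}$ with $\sigma=\tau$. Each application gives the bound $4\sqrt{ht_z}$. Thus $\delta\le8\sqrt{ht_z}$. ∎

## Appendix C. Construction of a Boolean variable

### C.1 Blocks and tasks

Let $G\ge\max(n,2^{11})$ be a power of two, and put
$$W=G^4,\qquad k=G^6,\qquad\delta=\frac1{2k},\qquad U=4W-\frac{2W}G.$$

The state space consists of $n$ equally likely *blocks*, indexed by $o$. Each block is a union of *pairs* $\{(j,+),(j,-)\}$. Let $\omega$ be the prior conditioned on a block. It gives equal weight to the two states of a pair. We use two designs.

- *Skewed design.* There are two pairs, of weights $1/G$ and $1-1/G$. Only the first is called *tested*. The family $\mathcal P$ consists of this pair. Put $R=G/2000$.
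- *Uniform design.* There are $G$ pairs of weight $1/G$, all tested. The family $\mathcal P$ contains every pair and, for each bit position $b\le\log_2G$, the union $D_b$ of the pairs whose index has bit $b$ equal to one. Put $R=\frac1{400}\sqrt{G/(n\log_2G)}$.

In both designs, $\pi_{\min}=1/(2nG)$ and $R\le G/2000$.

Within a block we use *membership* tasks $(P,1/2)$ for $P\in\mathcal P$. For each tested $j$, we also use the *hint* task $(\{(j,+)\},\delta)$ and the *sign* task $(\{(j,+)\},1/2)$. The *block time* of a strategy is its mean stopping time conditioned on the block.

### C.2 Three types of optimal agent

In the following likelihoods, every observation reveals the block. In state $(j,+)$, the rest of the observation is blank with probability $1-r$. Otherwise it *reports* $j$ together with an increment $\xi$. The values $\xi=1,-1,0$ have unconditional probabilities $u,\ v,\ r-u-v$. In state $(j,-)$, the probabilities $u$ and $v$ are exchanged.

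The parameters are fixed by $u/v=3^{1/\kappa}$, $u-v=d$, and the *type* of the block. The last three columns below are block times.

| Type | $r$ | $\kappa$ | $1/(2d)$ | Membership | Hint | Sign |
|---|---|---|---|---|---|---|
| false | $1$ | $k$ | $Gk$ | $1$ | $2-1/G$ | $k^2+1-1/G$ |
| chosen | $1/(2W)$ | $1$ | $2GW$ | $W$ | $1$ | $U$ |
| idle | $1$ | $1$ | $GU-G+1$ | $1$ | $1$ | $U$ |

Concavity gives $\tanh(\ln3/(2\kappa))\ge1/(2\kappa)$. Hence $u+v\le2\kappa d\le r$, and the probabilities are valid.

**Lemma 4.** For each type and task, there are nonnegative stopping costs, zero for the correct answer, under which an optimal strategy induces the task with the tabulated block time.

*Proof. Entries equal to 1.* Use zero stopping costs and stop after one observation. If $r=1$, the observation determines membership, and randomization gives bias $1/2$.

For the chosen and idle types, $\delta\le d\le r$. To perform the hint task, answer with conditional mean $\delta\xi/d$ if $j$ is reported, $-\delta/r$ if another pair is reported, and $0$ after a blank.

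*Membership for the chosen type, and hint for the false type.* Suppose $\|B_x-B_y\|_{\rm TV}\le\Delta$ for opposite states. Couple each observation maximally and share the random seed. The probability of a disagreement by the stopping time is at most $\Delta\min(\mathbb E_x\tau,\mathbb E_y\tau)$. The error probabilities therefore satisfy
$$e_x+e_y\ge1-\Delta\min(\mathbb E_x\tau,\mathbb E_y\tau).$$
Charge $1/(\Delta w)$ for an error on a side of conditional prior weight $w$. Averaging over $x$ and $y$ shows that every strategy has total cost at least $1/\Delta$. A strategy with bias $\gamma$ and mean time $\gamma/\Delta$ attains this bound.

For the chosen type, apply this to the block with $\Delta=r$. Answer correctly at the first report. After each blank, quit with a fixed probability and output a fair sign. The bias is $r\mathbb E\tau$, and the quitting probability can be set so that $\mathbb E\tau=W$.

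For the false type, apply the bound to pair $j$ with $\Delta=d$. Answer with the first nonzero increment, and quit in the same way after zeros. The bias is $d\mathbb E\tau$. Since $1/(u+v)\ge G$, we can arrange $\mathbb E\tau=G$, which gives bias $\delta$. Outside the pair, use zero costs, stop at once, and answer with mean $-\delta$. The block time is $2-1/G$.

*Sign.* Wait for a report. If it is not $j$, stop and answer with mean $-1/2$. Otherwise stop when the sum of the increments reaches $\pm\kappa$, and answer with its sign. By the gambler's ruin formulas, the error in pair $j$ is $1/4$ and the mean time there is $\kappa/(2d)$. Elsewhere the mean time is $1/r$. This gives the last column.

To prove optimality, charge
$$\lambda=\Big(2+\frac8{3\ln3}\Big)\frac\kappa d$$
for an error in pair $j$, and nothing elsewhere. The KL divergence per observation within the pair is $I=d\ln3/\kappa$.

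Let $\bar t$ and $e$ be any strategy's mean time and error conditioned on the pair. Wald's bound and convexity of KL divergence give
$$I\bar t\ge f(e),\qquad f(e)=(1-2e)\ln\frac{1-e}e.$$
The function $f$ is convex and $\lambda=-f'(1/4)/I$. Hence $\bar t+\lambda e\ge\kappa/(2d)+\lambda/4$, which our strategy attains. It is therefore optimal among strategies that never stop before a report. When $r=1$, these are all strategies.

For the chosen type, stopping before a report has conditional cost $\lambda/(2G)$. Replacing such a stop by a fresh run of our strategy changes this cost by
$$\Big(1-\frac1G\Big)2W-\frac1G\Big(\frac\lambda4-\frac1{2d}\Big).$$
This is negative, because $\lambda\ge4/d$ and $1/(2d)=2GW$. So stopping before a report never helps. ∎

A task can be posed on a set $O$ of blocks by taking the union of its target sets in those blocks. The first observation reveals the block, so the optimization separates across blocks. In a block where $\chi_S$ is constant, use zero costs and one observation.

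Consequently, every assignment of types to blocks gives an optimal agent for all these tasks. Its mean stopping time is

$$1+\frac1n\sum_{o\in O}(\text{table entry for }o-1).\tag{3}$$

### C.3 Membership and sign cannot both be slow

Now let $B$ be arbitrary. For a subset $S$ of block $o$, define
$$\Phi_o(S)=\sum_{x\in o}\omega(x)\max\{\nu(x,y):y\in o\text{ opposite to }x\},$$
where an empty maximum is zero. Let $\nu_{o,j}$ be the value of $\nu$ on pair $j$ of block $o$.

Call $B$ *admissible* if:

- (a) $\nu(x,y)\le120$ for states in different blocks;
- (b) $\Phi_o(P)\le120W$ for all $o$ and all $P\in\mathcal P$;
- (c) for every $o$ and tested $j$, some strategy with block time at most $2$ induces the hint task in block $o$.

Suppose $S$ meets block $o$ in $S_o$. Lemma 2, property (a) and $120\le W/(nR)$ give

$$K_B(S,1/2)\le\frac{c_0\log X}n\Big(\frac WR+\sum_o\Phi_o(S_o)\Big).\tag{4}$$

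**Lemma 5.** If $B$ is admissible, there is a tested $j$ such that, in every block $o$,

$$\nu_{o,j}\le2Gk^2/R\ \Longrightarrow\ \Phi_o(\{(j,+)\})\le3k^2/R,\tag{5}$$

$$\nu_{o,j}>Gk^2/R\ \Longrightarrow\ \Phi_o(\text{pair }j)\le6W/R.\tag{6}$$

*Proof.* Comparing terms gives $\Phi_o(\{(j,+)\})\le\Phi_o(\text{pair }j)+\nu_{o,j}/G$. Together with (b) and $120W\le k^2/R$, this proves (5) for every tested $j$.

For (6), fix a block, and call a tested $j$ *tight* if $\nu_{o,j}>Gk^2/R$. Put $T=4G$ and $\Theta=8T^3$. Note that $16\Theta\le5W/R\le Gk^2/R$. Within the block, define
$$\mathcal N_j=\{z:\nu(z,(j,+))\ge\Theta\},\qquad\mathcal N_j'=\{z:\nu(z,(j,+))\ge4\Theta\}.$$

Let $j$ be tight. Each state of the pair has weight $1/(2G)$, so the strategy in (c) has mean time at most $T$ there. By (1), every $z\in\mathcal N_j$ satisfies the hypothesis of Lemma 3. Hence $\mathbb E_z\tau\ge G/(256R)$. Since the block time is at most $2$,

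$$\omega(\mathcal N_j)\le512R/G.\tag{7}$$

Also by (1), every $z\notin\mathcal N_j'$ has $\nu(z,(j,\pm))<16\Theta$.

*Skewed design.* The right side of (7) is $0.256$. So $\mathcal N_j$ contains neither state of the heavy pair, and $\Phi_o(\text{pair }j)\le16\Theta\le5W/R$.

*Uniform design.* Let $g(z)$ be the maximum of $\nu(z,y)$ over states $y$ in other pairs of the block. Any two pairs are separated by some $D_b$. Thus (b) gives $\sum_z\omega(z)g(z)\le120W\log_2G$. For tight $j$,

$$\Phi_o(\text{pair }j)\le\frac{5W}R+\sum_{z\in\mathcal N_j'}\omega(z)g(z).\tag{8}$$

Each $z$ belongs to $\mathcal N_j'$ for at most $1024R$ tight indices $j$. Indeed, if $j_0$ is one such index, then (1) places $(j,+)$ in $\mathcal N_{j_0}$ for every such $j$. By (7), that set has at most $1024R$ states.

Summing the last term of (8) over tight $j$ shows that at most
$$1024\cdot120\,R^2\log_2G<G/n$$
indices violate (6) in this block. Some index therefore violates it in no block. ∎

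## Appendix D. Proof of Theorem 1

### D.1 The dataset

Take a 3SAT formula with exactly three literal occurrences per clause. By adding tautological clauses, assume that it is large and that every variable occurs with both signs. Create one block for each of its $n$ occurrences. A *conflict* consists of two occurrences of one variable with opposite signs.

The dataset has the following environments.

| | One for each | Task | $C_m$ |
|---|---|---|---|
| E1 | block $o$ | $(o,1/2)$ | $1$ |
| E2 | clause and $P\in\mathcal P$ | membership, on its three blocks | $1+(W-1)/n$ |
| E3 | conflict and tested $j$ | hint, on its two blocks | $1+(1-1/G)/n$ |
| E4 | conflict and tested $j$ | sign, on its two blocks | $1+(k^2-1/G+U-1)/n$ |

### D.2 Satisfiable formulas give absolutely optimal data

Fix a satisfying assignment. Give each false occurrence the false type. In each clause, give one true occurrence the chosen type and the other true occurrences the idle type.

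Every clause has exactly one chosen block, and every conflict has exactly one false block. By (3), the optimal agent generates exactly the dataset.

### D.3 Unsatisfiable formulas give large waste

Put $\rho_0=R/(19c_0\log X)$. Let $B$ be any likelihood with

$$K_B(p_m)\le C_m+\pi_{\min}/200\quad\text{for all }m.\tag{9}$$

Choose strategies inducing $p_m$ with mean time at most $C_m+\pi_{\min}/100$. Since $\tau\ge1$, their block times are at most $1+n(C_m-1)+1/(200G)$. In E1, their mean time in every state is at most $1.01$.

Lemma 1 applied to E1 and E2 gives (a) and (b), and E3 gives (c). Thus $B$ is admissible.

Take $j$ from Lemma 5. *Select* any set of blocks that includes all those with $\nu_{o,j}\le Gk^2/R$ and only blocks with $\nu_{o,j}\le2Gk^2/R$.

- Suppose a clause has no selected block. By (4) and (6), its E2 environment for pair $j$ has $K_B(p_m)\le19c_0W\log X/(nR)$, whereas $C_m\ge W/n$.
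- Suppose both blocks of a conflict are selected. By (4) and (5), its E4 environment for $j$ has $K_B(p_m)\le7c_0k^2\log X/(nR)$, whereas $C_m\ge k^2/n$.

In either case, $\max_mC_m/K_B(p_m)\ge\rho_0$. If neither case occurs, making the selected literals true satisfies the formula. Unsatisfiable formulas therefore give $\rho(\mathcal D)\ge\rho_0$.

### D.4 Choice of parameters

For part 1, use the skewed design with $G=2^{n^b}$, where the integer $b$ satisfies $b>(1-\epsilon)(b+4)$. Then
$$N=O(n^{b+4}),\qquad M/\pi_{\min}=O(n^3G),\qquad\rho_0=\Omega(G/\log n).$$
For large $n$, $\rho_0$ exceeds both claimed bounds.

For part 2, use the uniform design with $n^b\le G<2n^b$ and $\epsilon(b+1)>1$. Then $X=2nG$, and $\rho_0=n^{(b-1)/2-o(1)}\ge2X^{1/2-\epsilon}$ for large $n$. Both reductions take polynomial time.

### D.5 Perturbations

In the uniform design, let $\mathcal D'=(\pi_0,\{p_m',C_m'\})$ be within $\eta=X^{-20}$ of $\mathcal D$, and let $B$ be compatible with $\mathcal D'$. Any two states are opposite in some environment of bias $1/2$. Since $C_m'/\pi_{\min}=O(G^{14})$, Lemma 1 gives $\nu(x,y)=O(G^{14})$ for all $x\ne y$.

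Every vector in $[-0.7,0.7]^{\mathcal X}$ is a mixture of vectors $0.7\chi_S$. By Lemma 2, it can be realized as $(\mathbb E_xa)_x$ in mean time $O(G^{14}\log G)$.

Let $\beta,\beta'$ be these vectors for $p_m,p_m'$. Then $\beta'=(1-20\eta)\beta+20\eta\beta''$ for some $\beta''$ in this cube. The same holds with $\beta$ and $\beta'$ exchanged. Mixing strategies gives
$$|K_B(p_m)-K_B(p_m')|=O(G^{-5}).$$
Thus (9) holds for large $G$. All mean times are at least $1$, so D.3 gives $\rho(\mathcal D')\ge\rho_0/2$ when the formula is unsatisfiable.

### D.6 Relative optimality

Give each block the false, chosen or idle type with probabilities $1/2$, $1/3$ and $1/6$. The expectation of (3) equals $C_m$ in every environment, whether or not the formula is satisfiable.

So $\mathcal D$ is a convex combination of absolutely optimal datasets with the same $\pi_0$ and $\{p_m\}$. The NIAS and NIAC\* inequalities are jointly convex in $\{s_m,C_m\}$, so the averaged stopping costs satisfy them. ∎

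## Appendix E. Proof of Theorem 2

Use the skewed design. For each block, include E1 and the membership, hint and sign tasks on that block alone. Assigning the false or chosen type to each block gives $2^n$ absolutely optimal datasets.

Take the midpoint of two of them, and a block $o$ on which they differ. As in D.3, every compatible likelihood is admissible. The membership and sign environments of $o$ have mean times at least $W/(2n)$ and $k^2/(2n)$, respectively.

By Lemma 5 and (4), one of these environments has $C_m/K_B(p_m)\ge R/(14c_0\log X)$. This exceeds $\Gamma$ for large $G$. ∎

## Appendix F. Proof of Theorem 3

*Achievability.* Waiting for the first nonblank value of coordinate $m$ induces $p_m$ in mean time $C_m$. So $B^*$ is compatible.

Let $B$ be any compatible likelihood. Choose strategies inducing $p_m$ with mean times at most $(1+\eta)C_m$. To simulate one observation from $B^*$, run strategy $m$ on fresh observations with probability $1/C_m$, independently for each $m$. In every state, this takes at most $(1+\eta)M/\pi_{\min}$ observations on average.

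Apply Wald's identity, allow one compulsory observation, and let $\eta\to0$. We obtain
$$K_B(p_m)\le1+\frac M{\pi_{\min}}K_{B^*}(p_m)\le\Big(1+\frac M{\pi_{\min}}\Big)K_{B^*}(p_m).$$
Part 1 follows by taking the infimum over $B$.

*Converse.* Run the algorithm, with its polynomial time limit, on the skewed dataset of D.4. If the formula is satisfiable, the output is compatible and has waste less than $\rho_0$.

Hellinger affinity is multiplicative over the output tables. Hence $1/\nu_{o,j}$ can be computed within $R/(8Gk^2)$ in polynomial time, where $j$ is the only tested pair. Select the blocks whose estimate is at least $3R/(4Gk^2)$. This is a selection allowed in D.3, so it yields a satisfying assignment. Checking that assignment decides 3SAT. ∎

## Appendix G. Proof of Theorem 4

*The dataset.* Start from any dataset above, and add the environment $(\emptyset,1/2)$ with mean time $1$. Add two new pairs of states $z^\gamma_\pm$, for $\gamma\in\{1/2,\delta\}$. Give each new state weight $\pi_{\min}$ and renormalize. Their total probability is some $\alpha\le1/2$, and a uniform prior stays uniform.

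In each environment of bias $\gamma$:

1. add $z_+^\gamma$ to the target set;
2. rename the answers $\pm1$ as the actions $z_\pm^\gamma$, and give all other actions probability zero;
3. replace $C_m$ by $\alpha+(1-\alpha)C_m$.

*Optimal datasets stay optimal.* In state $z_\pm^\gamma$, each observation reveals the pair and reports its sign with bias $\gamma$. In an environment of bias $\gamma$, use the following SHT costs.

- In states $z_\pm^\gamma$, the two used actions cost $0$ when correct and $1/2$ when wrong.
- In all other states, the two used actions cost their old cost plus $1/2$. The old cost on the other new pair is taken to be zero.
- Every unused action $a$ costs $0$ in state $a$ and $\Lambda$ elsewhere.

If only the two used actions are allowed, the old strategies remain optimal. On the new pairs it is optimal to stop at once. Following the reported sign on $z_\pm^\gamma$, and randomizing on the other new pair, generates the required data.

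It remains to exclude the unused actions. Before a pair is reported, no state has posterior above $1/2$. From then on, the posterior is supported on the pair, and each observation changes its odds by a factor of at most $3$.

In every state, some used action costs at most $1/2$. So there is $L\ge1$ such that, once the odds in favor of either state reach $L$, stopping with a used action costs at most $1$. Continuing cannot then help. We may thus restrict attention to strategies that stop with odds at most $3L$. At all their stopping beliefs, an unused action costs at least $\Lambda/(1+3L)$. For large $\Lambda$ it is never optimal.

*Wasteful datasets stay wasteful.* The bounds on block times in D.3 are unchanged. The added environment separates $z_+^{1/2}$ from all other states, and E1 separates the other new states from every old state. By Lemma 1, $\nu\le120$ for any opposite states in a task of bias $1/2$ when one of them is new.

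Hence (4) and Lemma 5 still apply, while each $C_m$ has decreased by a factor of at most $2$. The waste bounds lose only a constant factor, which the choices of $G$ absorb. Finally, the transformation is affine in $(C_m)$, so the convexity arguments in D.6 and Appendix E carry over. ∎
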